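# Lexicographic Bandits with Uncertain Ties: Thompson Sampling Attains the Optimal Bayes Rate $T^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a lexicographic bandit, a lower-priority objective affects the optimal arm only when higher-priority objectives are tied. We determine the order of the Bayes regret when the learner is uncertain about these ties.

**(i)** Consider $K$ arms with bounded means, sub-Gaussian noise, and a correctly specified prior under which the optimal arm wins by a margin at most $s$ with probability $O(s)$. Unmodified Thompson sampling has Bayes regret $O((K\log(em))^{2/3}T^{1/3})$ on each of the $m$ objectives. No trade-off assumption is needed, and there is no $\log T$ factor.

**(ii)** For $m\ge2$ and Gaussian noise, this bound is optimal in $K$ and $T$ over such priors. The order $T^{1/3}$ is also optimal for every fixed spike-and-slab or random-partition prior with independent objectives and regular densities. For these priors the first objective alone admits regret $O(\log^2T)$, but it must pay $\Omega(T^{1/3})$ once the second has regret at most $T^{2/3}$.

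**(iii)** For $m\ge3$, a policy that is not told the prior has Bayes regret $\Omega(T^{2/3})$ on some prior of the kind in (i).

We also characterize the achievable exponents of priority-based regret for the fixed priors in (ii), and give an upper bound for linear bandits.

## 1 Introduction

A lexicographic bandit has $m$ objectives ranked by importance. The learner seeks the arm that is best on the first objective, uses the second to separate arms tied on the first, and so on (Tekin & Turgay, 2018; Hüyük & Tekin, 2021).

Anonymous (n.d.) asked how effective Bayesian methods are for this problem. That paper combines posterior estimates with hierarchical elimination. Its algorithms take as input a bound $\lambda$ on the trade-off between objectives, and their regret on objective $i$ grows with $\Lambda^i(\lambda)=1+\lambda+\dots+\lambda^{i-1}$. The first objective pays nothing extra. Removing $\Lambda^i(\lambda)$ is left open.

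The independent Gaussian prior used there leaves the central Bayesian question untouched. Ties have probability zero under it, so the lower objectives never determine the optimal arm. Moreover, every finite trade-off bound fails with positive probability. We therefore study priors that allow ties, and we drop the trade-off assumption.

The resulting problem differs from its single-objective counterpart. With one objective and a regular prior, the optimal Bayes regret has order $\log^2T$, and a policy that ignores the prior attains it (Lai, 1987). Both facts change under a hierarchy.

**Table 1.** Regret on objective $i$. The last three rows assume means in $[0,1]$, margin condition (1) with $\alpha=1$, $h\ge1$, and $T\ge Kh^2$. Lower bounds are for the worst prior and objective, with Gaussian noise.

| Method | Regret | Guarantee | Uses $\lambda$ |
|---|---|---|---|
| DK-BULB (Anonymous) | $O\big(\Lambda^i(\lambda)^2\sum_{\Delta_i(a)>0}\log(mKT)/\Delta_i(a)\big)$ | high probability | yes |
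| Thompson sampling (Theorem 1) | $O\big((K\log(em))^{2/3}(hT)^{1/3}\big)$ | Bayes | no |
| Any policy, $m\ge2$ (Theorem 4) | $\Omega\big(K^{2/3}(hT)^{1/3}\big)$ | Bayes | – |
| Any prior-free policy, $m\ge3$ (Theorem 4) | $\Omega\big(K^{1/3}(hT)^{2/3}\big)$ | Bayes | – |

Our contributions are as follows.

- We bound the Bayes regret of exact Thompson sampling (TS) on every objective under a margin condition with any exponent $\alpha\ge0$. The prior may couple arms and objectives arbitrarily. For bounded means the rate is $T^{1/(2+\alpha)}$, with no factor $\Lambda^i(\lambda)$.
- For $m\ge2$ we prove a matching worst-case lower bound. For $m\ge3$ the best prior-free rate is $T^{2/(2+\alpha)}$ up to logarithms, so knowing the prior halves the exponent.
- For each fixed uncertain-tie prior (Definition 2) and Gaussian noise, TS is within a prior-dependent constant of the best policy on the largest of the $m$ Bayes regrets. We also find the trade-off between the first two objectives, up to logarithms, and the achievable exponents of priority-based regret.
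- The upper bounds use a symmetry between the true and sampled parameters, which charges all regret to rounds where TS plays the less explored of their two optimal arms. The argument extends to changing arm sets in linear bandits.

Our guarantees are expectations over the prior. They remove $\Lambda^i(\lambda)$ from the Bayes regret, and make no such claim for high-probability regret.

## 2 Related Work

**Thompson Sampling Bandits.** TS goes back to Thompson (1933). Russo & Van Roy (2014) obtained square-root Bayes regret from the fact that the sample and the truth have the same conditional law. Bubeck & Liu (2013) removed the logarithm with the confidence levels of Audibert & Bubeck (2009). We use both ideas. Atsidakou et al. (2023) gave finite-time versions of Lai's rate for BayesUCB.

For independent arms, Sellke & Valiant (2026) proved that TS makes at most twice as many mistakes as any policy, confirming a conjecture of Guha & Munagala (2014). That is the closest optimality result for our mistake bound. Our results concern explicit rates and regret, and they allow dependent arms.

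Our margin condition is modeled on Mammen & Tsybakov (1999) and Goldenshluger & Zeevi (2013), with the randomness coming from the prior. The slow accumulation of evidence for a point null, which drives our rate, is well known in Bayesian testing (Johnson & Rossell, 2010).

**Multi-Objective Bandits.** Hüyük & Tekin (2021) studied priority-based regret and gave a prior-free bound of order $T^{2/3}$. Xue et al. (2024) introduced elimination with a trade-off parameter. For Lipschitz bandits, Xue et al. (2025) added a lower bound and a two-objective algorithm that does not need this parameter as input. Xue et al. (2026) analyzed elimination when either $\lambda$ or the numbers of tied arms are known. These results are frequentist. Elahi et al. (2026) give an information-theoretic analysis of multi-objective TS under Pareto criteria.

## 3 Problem Setting

**Notation.** Subscripts $i,j\in[m]$ index objectives. We write $L=\log(em)$ and $\|X\|_p$ for the $L^p$ norm of a random variable.

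**Multi-armed model.** A matrix $\mu=(\mu_i(a))_{i\in[m],a\in[K]}$, with $K\ge2$, is drawn from a prior $\Pi$. Given $\mu$, the arms produce independent sequences of i.i.d. reward vectors from a known likelihood. Arm $a$ has mean $\mu(a)$, and every coordinate of the noise is 1-sub-Gaussian. *Gaussian noise* means $\mathcal N(0,I_m)$.

Let $a^*=a^*(\mu)$ be the arm with the lexicographically largest mean vector, taking the smallest index among identical vectors. Set
$$\Delta_i(a)=\mu_i(a^*)-\mu_i(a),\qquad \rho_i=\max_{a,b}|\mu_i(a)-\mu_i(b)|,$$
and assume $\mathbb E\rho_i<\infty$. For a policy playing $a_1,\dots,a_T$, define
$$R_i=\mathbb E\sum_{t=1}^T\Delta_i(a_t),\qquad P_i=\mathbb E\sum_{t=1}^T\Delta_i(a_t)\mathbb 1\{\Delta_j(a_t)=0\ \forall j<i\},\qquad M=\mathbb E\sum_{t=1}^T\mathbb 1\{a_t\ne a^*\}.$$

The *Bayes regret* $R_i$ is the expectation of the regret used by Anonymous (n.d.). For $i\ge2$ its terms can be negative, so it allows cancellation across rounds and instances. The *priority-based regret* $P_i$ and the *number of mistakes* $M$ have nonnegative terms, and $R_1=P_1$.

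**Definition 1 (Margin).** For each arm with $\mu(a)\ne\mu(a^*)$, take the first nonzero entry of $(\Delta_1(a),\dots,\Delta_m(a))$. The margin $\gamma(\mu)$ is the smallest of these positive numbers, or $\infty$ if there are none. The prior satisfies the *margin condition* with $h>0$ and $\alpha\ge0$ if
$$\psi(s):=\Pi(\gamma(\mu)\le s)\le(hs)^\alpha\quad\text{for all }s>0.\tag{1}$$

The condition limits near-ties and places no restriction on exact ties. For $\alpha=0$ it always holds.

**Definition 2 (Uncertain-Tie Prior).** Let $m\ge2$. A prior is an *uncertain-tie prior* if the rows $\mu_1,\dots,\mu_m$ are independent and each is generated in one of two ways.

- *Spike-and-slab.* The entries are independent. Each equals $0$ with a probability in $(0,1)$, and is otherwise drawn from a density.
- *Random partition.* A partition of $[K]$ is drawn from a law that charges every partition. Each block receives one common value, drawn independently from a density.

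The densities may depend on the objective and on the arm or block. They must be *regular*: bounded, bounded away from zero near $0$, and with finite moments of all orders.

Examples include an independent Gaussian prior with an atom added at zero, and a Dirichlet process with Gaussian base measure.

**Linear model.** Parameters $\theta_1,\dots,\theta_m\in\mathbb R^d$ with $\|\theta_i\|\le B$ are drawn from a joint prior. In round $t$ the learner sees a compact subset $\mathcal A_t$ of the unit ball, which is conditionally independent of $\theta$ given the past. Arm $x$ has means $\langle\theta_i,x\rangle$ and conditionally 1-sub-Gaussian noise with a known likelihood.

The optimal arm $x_t^*$ is defined as before, with complete ties broken by the lexicographic order of coordinates. The regret is $R_i=\mathbb E\sum_t\langle\theta_i,x_t^*-x_t\rangle$. The margin $\gamma_t(\theta)$ is defined by an infimum over $\mathcal A_t$.

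## 4 Algorithms

### 4.1 Prior-Known Method: LexTS

**Algorithm 1 (LexTS).** In each round $t$:

1. Draw $\tilde\mu$ from the posterior of $\mu$.
2. Play $a_t=a^*(\tilde\mu)$.
3. Observe the reward vector and update the posterior.

The algorithm uses none of $T$, $h$, $\alpha$ or $\lambda$. With Gaussian noise and Gaussian slabs, a spike-and-slab prior is conjugate, and a round takes $O(mK)$ operations.

**Theorem 1.** *Suppose (1) holds, and let $\varepsilon_*=(KL/(h^\alpha T))^{1/(2+\alpha)}$. There is an absolute constant $C$ such that, for every $T$, $i\in[m]$ and $p\in[1,\infty]$, LexTS satisfies*
$$|R_i|\le C(1+\alpha)\frac{KL}{\varepsilon_*}+2\|\rho_i\|_pK^{1-1/p}T^{1/p},\qquad M\le C(1+\alpha)\frac{KL}{\varepsilon_*^2}+2K.$$

**Remark 1.** The term involving $\rho_i$ pays for the first play of each arm. For means in $[0,1]$, taking $p=\infty$ makes it at most $2K$. For $\alpha=1$, a finite third moment suffices for $|R_i|=O(T^{1/3})$.

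### 4.2 LexTS for Linear Bandits

Here LexTS draws $\tilde\theta$ from the posterior and plays the arm of $\mathcal A_t$ that is optimal for $\tilde\theta$.

**Theorem 2.** *Suppose $T^{-1}\sum_{t\le T}\mathbb P(\gamma_t(\theta)\le s)\le(hs)^\alpha$ for all $s>0$. Let*
$$\beta=B+\sqrt{2\log(mT)+d\log(1+T/d)},\qquad D=\beta^2d\log(1+T/d).$$
*Then for every $i$, LexTS satisfies*
$$|R_i|\le8B+34\,D^{\frac{1+\alpha}{2+\alpha}}(h^\alpha T)^{\frac1{2+\alpha}}.$$

**Remark 2.** For constant $B$ and $\alpha=1$, the bound is $\widetilde O(d^{4/3}(hT)^{1/3})$. For $\alpha=0$ it is $\widetilde O(d\sqrt T)$ on arbitrary compact arm sets, which the argument of Russo & Van Roy (2014) also yields. We do not claim that the dependence on $d$ is optimal.

### 4.3 Prior-Free Method: Level-Wise Elimination

The next method supplies the remaining upper bounds. It treats one objective at a time, as in LexElim-Out (Xue et al., 2026). It keeps chains of overlapping confidence intervals together, as in Joseph et al. (2016) and Hüyük & Tekin (2021).

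**Algorithm 2 (LWE).** The inputs are $T\ge2$ and tolerances $\varepsilon_1,\dots,\varepsilon_m\in(0,1]$. Set $\ell=\log(2T^2)$ and $\mathcal C=[K]$, and stop whenever the horizon is reached.

1. For each stage $j=1,\dots,m$, and each phase $\delta=1,\frac12,\frac14,\dots$ with $\delta\ge\varepsilon_j$:
   - Play every arm of $\mathcal C$ for $\lceil2\ell/\delta^2\rceil$ new rounds.
   - Sort the arms in decreasing order of their averages on objective $j$ in this phase.
   - If some consecutive difference exceeds $2\delta$, discard all arms after the first such difference.
2. Play any arm of $\mathcal C$ in the remaining rounds.

**Theorem 3.** *Suppose (1) holds and $m\ge2$. With $C$ depending only on $K,m,h,\alpha$ and $\max_i\mathbb E\rho_i$, LWE satisfies the following.*

*(a) If $\alpha=1$, then $P_i\le C\big(\ell\sum_{j<i}\varepsilon_j^{-2}+\ell\log(e/\varepsilon_i)+T\varepsilon_i^2\big)$.*

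*(b) $R_2\le C(\ell/\varepsilon_1^2+\ell/\varepsilon_2+T\varepsilon_2)$.*

*(c) If the means lie in $[0,1]$ and all tolerances equal $\varepsilon$, then $|R_i|\le C(\ell/\varepsilon^2+T\varepsilon^\alpha)$.*

## 5 Lower Bounds and Optimality

The noise is Gaussian throughout this section. Policies may depend on $T$.

**Theorem 4.** *Let $m\ge2$, $\alpha\ge0$, $h\ge1$, $T\ge Kh^2$, and $\varepsilon=(K/(h^\alpha T))^{1/(2+\alpha)}$. There are priors $\Pi_0,\Pi_1$ on $[0,1]^{m\times K}$, both satisfying (1), for which every policy has the following properties.*

*(a) Under $\Pi_1$, $M\ge K/(40\varepsilon^2)$ and $2R_1+\varepsilon R_2\ge K/(40\varepsilon)$. In particular, $\max(R_1,R_2)\ge K/(120\varepsilon)$.*

*(b) If $m\ge3$, then $\max\{R_2(\Pi_0),R_3(\Pi_1)\}\ge K/(25\varepsilon^2)$.*

**Remark 3.** For fixed $m$ and $\alpha$, part (a) matches Theorem 1 in $K$, $h$ and $T$. Part (b) applies to every policy that is not told the prior, even if it knows $h$ and $\alpha$. Its rate $T^{2/(2+\alpha)}$ is attained up to a logarithm by Theorem 3(c).

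Our main result holds for each fixed prior.

**Theorem 5.** *Fix an uncertain-tie prior. The following hold as $T\to\infty$, with constants depending on the prior.*

*(a) The optimal values over all policies are*
$$\inf\max_{i\in[m]}R_i=\Theta(T^{1/3}),\qquad\inf M=\Theta(T^{2/3}).$$
*LexTS attains both orders, and its regret on the first objective is $\Theta(T^{1/3})$.*

*(b) Without a constraint, $\inf R_1=O(\log^2T)$. There are $c,C>0$ such that, for $T^{2/3}\le W\le cT$,*
$$c\,\frac TW\ \le\ \inf\{R_1:R_2\le W\}\ \le\ C\,\frac TW\log^2T.$$

*(c) Let $r\in(0,1)^m$. Policies with $P_i\le T^{r_i+o(1)}$ for all $i$ exist if and only if*
$$r_i+r_j\ge1\quad\text{for all }i\ne j.$$
*LexTS achieves $(\frac13,\frac23,\dots,\frac23)$, a Pareto-minimal point of this region.*

**Remark 4 (Intuition).** Suppose two arms tie on the first objective. After $n$ plays of the arm that is worse on the second, the posterior probability that it has a small advantage on the first is about $n^{-1/2}$. TS plays it at that rate, so $n$ reaches about $T^{2/3}$. Advantages below $T^{-1/3}$ then go undetected. They have prior probability about $T^{-1/3}$ and cost about $T^{-1/3}$ per round, for a total of $T^{1/3}$.

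## 6 LexTS vs. LWE

**Assumptions.** LexTS needs the prior, and LWE does not. If the true prior is at most $\kappa$ times the one LexTS uses, the bounds on the nonnegative quantities $R_1$, $P_i$ and $M$ grow by at most the factor $\kappa$. The signed regrets can be more sensitive to the prior, as Theorem 4(b) shows.

**Implementation.** LWE declares arms tied at preset tolerances. LexTS keeps testing ties at a rate set by the posterior and needs no tuning.

**Theorems.** LexTS attains the optimal Bayes rate without logarithmic factors in $T$. LWE can be tuned to any point of the region in Theorem 5(c). If a fixed trade-off bound is known to hold, the logarithmic guarantee of DK-BULB can be smaller than ours. Theorem 5(b) shows that its protection of the first objective cannot be kept in general without that assumption.

## 7 Conclusion and Future Work

For uncertain-tie priors with Gaussian noise, serving all objectives raises the Bayes regret of the first from $O(\log^2T)$ to order $T^{1/3}$, and unmodified TS attains this order. Over priors satisfying a margin condition, with at least three objectives, knowing the prior halves the regret exponent. We have not determined the leading constant in Theorem 5(a) or the optimal dependence on $d$ in Theorem 2.

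## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Anonymous. Multi-objective bandits with hierarchical preferences: A Thompson sampling approach. Manuscript under review, n.d.
- A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- S. Bubeck, C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*, 2013.
- M. Q. Elahi, M. Kocaoglu, M. Ghasemi. Information-theoretic analysis of multi-objective bandits: Pareto violations & gap-based regret. arXiv:2611.29808, 2026.
- A. Goldenshluger, A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.
- S. Guha, K. Munagala. Stochastic regret minimization via Thompson sampling. *COLT*, 2014.
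- A. Hüyük, C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 2021.
- V. E. Johnson, D. Rossell. On the use of non-local prior densities in Bayesian hypothesis tests. *JRSS B*, 2010.
- M. Joseph, M. Kearns, J. Morgenstern, A. Roth. Fairness in learning: Classic and contextual bandits. *NeurIPS*, 2016.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- E. Mammen, A. B. Tsybakov. Smooth discrimination analysis. *Annals of Statistics*, 1999.
- D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.
- C. Tekin, E. Turgay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 2018.
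- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- B. Xue, J. Cheng, F. Liu, Y. Wang, Q. Zhang. Multiobjective Lipschitz bandits under lexicographic ordering. *AAAI*, 2024.
- B. Xue, J. Cheng, F. Liu, Y. Wang, L. Zhang, Q. Zhang. Lexicographic Lipschitz bandits: New algorithms and a lower bound. *JMLR*, 26(223), 2025.
- B. Xue, Y. Wan, Z. Lu, Q. Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. *AAAI*, 2026.

## A Proof of Theorem 1

Let $H_t$ be the history before round $t$, let $N_t(a)$ count the earlier plays of $a$, and let $\tilde\mu$ be the sample in round $t$. Given $H_t$, the matrices $\mu$ and $\tilde\mu$ are i.i.d. Exchanging them, which we call *the swap*, preserves the law of $(H_t,\mu,\tilde\mu)$ and exchanges $a^*$ with $a_t$. Define
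$$S_{t,i}=[\mu_i(a^*)-\mu_i(a_t)]+[\tilde\mu_i(a_t)-\tilde\mu_i(a^*)].$$
Write $a\prec_tb$ if $N_t(a)<N_t(b)$, or if the counts agree and $a<b$.

**Lemma 1.** *$\mathbb E\Delta_i(a_t)=\mathbb E[S_{t,i}\mathbb 1\{a_t\prec_ta^*\}]$ and $\mathbb P(a_t\ne a^*)=2\,\mathbb P(a_t\prec_ta^*)$.*

**Proof.** The swap exchanges the two brackets, so $\mathbb ES_{t,i}=2\,\mathbb E\Delta_i(a_t)$. It fixes $S_{t,i}$ and exchanges the events $\{a_t\prec_ta^*\}$ and $\{a^*\prec_ta_t\}$. These events partition $\{a_t\ne a^*\}$, outside which $S_{t,i}=0$. □

**Lemma 2.** *If $a_t\ne a^*$, then $\min\{\gamma(\mu),\gamma(\tilde\mu)\}\le\max_j|S_{t,j}|$.*

**Proof.** Let $j$ be the first objective at which one of the two brackets is nonzero. It exists, since otherwise the tie-breaking rule would have preferred the same arm under both matrices. Both brackets vanish before $j$, so lexicographic optimality makes both nonnegative at $j$. A positive bracket is the first nonzero gap of an arm under the corresponding matrix, and it is at most $S_{t,j}$. □

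For real $n\ge0$, let $\xi(a,n)$ be the supremum, over integers $k\ge\max(n,1)$, of the sup-norm error of the average of the first $k$ rewards of arm $a$.

If a centered coordinate sum $Z_k$ exceeds $ky$ for some $k\ge n$, the supermartingale $\exp(yZ_k-ky^2/2)$ exceeds $e^{ny^2/2}$. Ville's inequality and a union bound over coordinates and signs give
$$\mathbb P(\xi(a,n)>y\mid\mu)\le2me^{-ny^2/2}.\tag{2}$$
Since (2) is conditional on $\mu$, it also applies to $a=a^*$.

For an arm that has been played, let $\hat\mu_t(a)$ be its current average and put $e_t(u,a)=\|u(a)-\hat\mu_t(a)\|_\infty$. On the event $E_t=\{a_t\prec_ta^*,\ N_t(a_t)\ge1\}$, define
$$X_t=\max\{e_t(\mu,a_t),\,e_t(\mu,a^*),\,e_t(\tilde\mu,a^*),\,e_t(\tilde\mu,a_t)\}.$$
The triangle inequality and Lemma 2 show that, on $E_t$,
$$\max_j|S_{t,j}|\le4X_t,\qquad\min\{\gamma(\mu),\gamma(\tilde\mu)\}\le4X_t.\tag{3}$$

The next lemma is the key estimate. The prior mass of near-ties appears inside the logarithm, which is what removes $\log T$.

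**Lemma 3.** *For $y>0$, let $Q(y)=\sum_{t\le T}\mathbb P(E_t,\ y<X_t\le2y)$. Then*
$$Q(y)\le\frac K{y^2}\left[13L+4\log\left(1+\frac{Ty^2\psi(8y)}K\right)\right].$$

**Proof.** Put $z=Ty^2/K$ and $q=\psi(8y)$. We use two facts. First, each pair $(a,n)$ equals $(a_t,N_t(a_t))$ in at most one round. Second, comparison with an integral gives, for $A\ge1$,
$$\sum_{n\ge1}\min\{1,Ae^{-ny^2/2}\}\le2y^{-2}\log(eA).$$
By (3), every round counted in $Q(y)$ falls in one of four cases.

*Case 1: $e_t(\mu,a_t)>y$ or $e_t(\mu,a^*)>y$.* Let $(a,n)=(a_t,N_t(a_t))$. Since $N_t(a^*)\ge n$, either $\xi(a,n)>y$ or $\xi(a^*,n)>y$. Summing (2) over $(a,n)$ bounds the expected count by $2Ky^{-2}\log(4em)$.

*Case 2: $e_t(\tilde\mu,a^*)>y$.* By the swap,
$$\mathbb P(N_t(a^*)\ge1,\ e_t(\tilde\mu,a^*)>y)=\mathbb P(N_t(a_t)\ge1,\ e_t(\mu,a_t)>y).$$
Counting as in Case 1 gives at most $2Ky^{-2}\log(2em)$.

*Case 3: $e_t(\tilde\mu,a_t)>y$ and $\gamma(\tilde\mu)\le8y$.* Let $n_1=2y^{-2}\log(1+mzq)$. At most $Kn_1$ rounds have $1\le N_t(a_t)\le n_1$. By the swap and (2), the probability of this case together with $N_t(a_t)>n_1$ is at most
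$$\mathbb P(\gamma(\mu)\le8y,\ \xi(a^*,n_1)>y)\le\frac{2mq}{1+mzq}\le\frac2z.$$
The expected count is therefore at most $Kn_1+2K/y^2$.

*Case 4: $e_t(\tilde\mu,a_t)>y$ and $\gamma(\mu)\le8y$.* Let $n_2=2y^{-2}\log(1+mz)$. Rounds with $1\le N_t(a_t)\le n_2$ contribute at most $qKn_2$ in expectation. By concavity of the logarithm, $qn_2\le n_1$. By the swap and (2), the probability of this case together with $N_t(a_t)>n_2$ is at most $2m/(1+mz)\le2/z$. The expected count is again at most $Kn_1+2K/y^2$.

Adding the four bounds gives
$$Q(y)\le Ky^{-2}\big[8+2\log8+4\log m+4\log(1+mzq)\big].$$
The claim follows from $\log(1+mzq)\le\log m+\log(1+zq)$. □

We now prove the theorem. Set $y_k=2^k\varepsilon_*/8$ for $k\ge0$. By (1) and the definition of $\varepsilon_*$,
$$Ty_k^2\psi(8y_k)/K\le2^{k(2+\alpha)}L.$$
Lemma 3 then yields
$$Q(y_k)\le\frac{64KL}{\varepsilon_*^2}\,4^{-k}\big(17+3(2+\alpha)k\big).$$
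Both $\mu$ and $\tilde\mu$ have marginal law $\Pi$, so (3) also gives
$$Q_0:=\sum_t\mathbb P(E_t,\ X_t\le y_0)\le2T\psi(4y_0)\le2KL/\varepsilon_*^2.$$

At most $K$ rounds have $N_t(a_t)=0$, and $\|S_{t,i}\|_p\le2\|\rho_i\|_p$. Hölder's inequality, applied jointly over rounds and outcomes, gives
$$\sum_t\mathbb E\big[|S_{t,i}|\mathbb 1\{N_t(a_t)=0\}\big]\le2\|\rho_i\|_pT^{1/p}K^{1-1/p}.$$
Combining these estimates with Lemma 1 and (3),
$$|R_i|\le2\|\rho_i\|_pT^{1/p}K^{1-1/p}+4y_0Q_0+\sum_{k\ge0}8y_kQ(y_k),$$
$$M\le2K+2Q_0+2\sum_{k\ge0}Q(y_k).$$
Summing the two series proves Theorem 1. □

## B Proof of Theorem 2

Let $V_t=I+\sum_{\tau<t}x_\tau x_\tau^\top$ and $w_t(x)=\|x\|_{V_t^{-1}}$, and let $\hat\theta_{t,i}$ be the ridge estimate. We use Theorem 2 and Lemmas 10–11 of Abbasi-Yadkori et al. (2011), with a union bound over objectives:

- With probability at least $1-1/T$, $\|\hat\theta_{t,i}-\theta_i\|_{V_t}\le\beta$ for all $t\le T$ and all $i$.
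- Always, $\sum_{t\le T}w_t(x_t)^2\le2d\log(1+T/d)$.

Include $\mathcal A_t$ in $H_t$, so that the swap remains valid. Now $S_{t,i}=\langle\theta_i-\tilde\theta_i,x_t^*-x_t\rangle$ and $|S_{t,i}|\le4B$. Let $F_t=\{x_t\ne x_t^*,\ w_t(x_t)\ge w_t(x_t^*)\}$. This event and its swapped version cover $\{x_t\ne x_t^*\}$. As in Lemma 1,
$$|R_i|\le\sum_t\mathbb E\big[|S_{t,i}|\mathbb 1_{F_t}\big].$$

In each round, $\theta$ and $\tilde\theta$ both satisfy the confidence bounds with probability at least $1-2/T$. Failures therefore contribute at most $8B$ in total. Otherwise, on $F_t$,
$$\max_j|S_{t,j}|\le u_t:=4\beta w_t(x_t).$$

Fix $\varepsilon>0$. If $u_t\le\varepsilon$, the proof of Lemma 2 gives $\min\{\gamma_t(\theta),\gamma_t(\tilde\theta)\}\le\varepsilon$. Such rounds contribute at most $2T\varepsilon(h\varepsilon)^\alpha$. The other rounds contribute at most $\mathbb E\sum_tu_t^2/\varepsilon\le32D/\varepsilon$. Taking $\varepsilon=(D/(h^\alpha T))^{1/(2+\alpha)}$ completes the proof. □

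## C Proof of Theorem 3

At most $T$ batches of plays are started. Given $\mu$, each is completed with an error above its $\delta$ with probability at most $2e^{-\ell}=T^{-2}$. The event that this ever happens contributes at most $\mathbb E\rho_i$ to each bound. Outside that event, every completed phase of stage $j$ has two properties:

1. Every kept arm has a strictly larger $\mu_j$ than every arm discarded in that phase.
2. The kept arms differ in $\mu_j$ by at most $2K\delta$.

Hence the active arms differ in $\mu_j$ by at most $4K\delta$ during a phase $\delta<1$, and by at most $4K\varepsilon_j$ after stage $j$. A phase lasts at most $3K\ell/\delta^2$ rounds, and stage $j$ lasts at most $4K\ell/\varepsilon_j^2$ rounds.

**(a)** Consider an arm $a$ whose first nonzero gap is at objective $i$. By property 1, $a^*$ remains active through stage $i$ as long as $a$ does. So $a$ is played in a phase $\delta<1$ of stage $i$ only if $\gamma(\mu)\le\Delta_i(a)\le4K\delta$. By (1), each such phase contributes at most
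$$(3K\ell/\delta^2)\cdot h(4K\delta)^2=48K^3h\ell$$
to $P_i$, and there are at most $\log_2(1/\varepsilon_i)$ of them.

In the same way, the rounds after stage $i$ contribute at most $Th(4K\varepsilon_i)^2$. Charging $\rho_i$ to each round of the earlier stages and of the first phase of stage $i$ gives (a).

**(b)** By property 1, $a^*$ survives stage 1, and the largest active value of $\mu_2$ does not change during stage 2. This value is at least $\mu_2(a^*)$. Thus $\Delta_2(a_t)\le4K\delta$ in each phase $\delta<1$ of stage 2, and $\Delta_2(a_t)\le4K\varepsilon_2$ afterwards. Summing, and charging $\rho_2$ to each earlier round, gives (b).

**(c)** Suppose $\gamma(\mu)>4K\varepsilon$. By induction on $j$, after stage $j$ the active set contains $a^*$ and only arms tied with it on objectives $1,\dots,j$. Step 2 then incurs no regret. Therefore
$$|R_i|\le1+4mK\ell/\varepsilon^2+T(4Kh\varepsilon)^\alpha.\qquad\square$$

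## D Proof of Theorem 4

Let $N(a)$ be the total number of plays of arm $a$. Suppose two mean matrices $u,v$ differ only in one entry of arm $a$, by $s$. The divergence between the laws of the history is then $s^2\mathbb E_uN(a)/2$. The Bretagnolle–Huber inequality states that $\mathbb P_u(E^c)+\mathbb P_v(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_u,\mathbb P_v)}$ for every event $E$. For these facts see Lattimore & Szepesvári (2020, Lemma 15.1 and Theorem 14.2). Together with Markov's inequality, they give
$$\mathbb P_v(N(1)\ge T/2)\ge\tfrac12\exp\big(-s^2\mathbb E_uN(a)/2\big)-\frac{2\,\mathbb E_u[T-N(1)]}T.\tag{4}$$

Define $u$ by $u_2(1)=1$ and, if $m\ge3$, by $u_3(a)=1$ for $a\ge2$. All other entries are zero, so arm 1 is optimal. For $a\ge2$, obtain $v^a$ from $u$ by raising the first objective of arm $a$ to $\varepsilon$, which makes $a$ optimal.

The assumptions give $\varepsilon\le h\varepsilon\le1$. Put $q=(h\varepsilon)^\alpha/2$, so that $K/\varepsilon^2=2qT\le T$. Let $\Pi_0$ be the point mass at $u$. Let $\Pi_1$ give mass $1-q$ to $u$ and mass $q/(K-1)$ to each $v^a$. Since $\gamma(u)=1$, $\gamma(v^a)=\varepsilon$ and $h\ge1$, both priors satisfy (1).

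Set
$$n=\mathbb E_u[T-N(1)],\qquad n'=\frac1{K-1}\sum_{a\ge2}\mathbb E_{v^a}N(1).$$
If $n\le K/(20\varepsilon^2)$, averaging (4) over $a$ and applying Jensen's inequality gives
$$qn'\ge\frac{qT}2\left(\tfrac12e^{-1/20}-\tfrac1{10}\right)\ge\frac{0.09K}{\varepsilon^2}.\tag{5}$$

**(a)** Under $\Pi_1$ we have $M\ge n/2+qn'$. If $n>K/(20\varepsilon^2)$, the first term exceeds $K/(40\varepsilon^2)$. Otherwise the second does, by (5). In each matrix, every suboptimal arm satisfies $2\Delta_1+\varepsilon\Delta_2\ge\varepsilon$. Hence $2R_1+\varepsilon R_2\ge\varepsilon M$, which proves (a).

**(b)** We have $R_2(\Pi_0)=n$ and $R_3(\Pi_1)=qn'-(1-q)n$. Either $n>K/(20\varepsilon^2)$, or (5) gives $R_3(\Pi_1)\ge0.04K/\varepsilon^2$. □

## E Proof of Theorem 5

Let $F$ bound all the densities in Definition 2. Condition on the partition, or on which entries lie at the spike. A difference $\mu_j(a)-\mu_j(b)$ is then either zero or has a density bounded by $F$. Thus, with $h=mK^2F$,
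$$\Pi\big(0<|\mu_j(a)-\mu_j(b)|\le s\text{ for some }j,a,b\big)\le hs.\tag{6}$$
So (1) holds with $\alpha=1$. Also, each $\rho_i$ has finite moments of all orders.

### E.1 Upper bounds

Theorem 1 with $p=3$ shows that LexTS has $|R_i|=O(T^{1/3})$ and $M=O(T^{2/3})$. By Hölder's inequality, $P_i\le\|\rho_i\|_pT^{1/p}M^{1-1/p}$ for every finite $p$. Hence $P_i\le T^{2/3+o(1)}$, while $P_1=R_1=O(T^{1/3})$.

For (b), Theorem 3(a) with $\varepsilon_1=T^{-1/2}$ gives $R_1=O(\log^2T)$. For the constrained bound, take $\varepsilon_1^2=C'\ell/W$ with a sufficiently large constant $C'$, and $\varepsilon_2=T^{-1/2}$. For large $T$, Theorem 3(b) gives $R_2\le W$, and Theorem 3(a) gives $R_1=O(\log^2T+T\ell/W)$.

For (c), take $\varepsilon_j^2=T^{r_j-1}$. Since $1-r_j\le r_i$ for $j<i$, Theorem 3(a) gives $P_i=O(T^{r_i}\log T)$.

### E.2 Hard instances inside the prior

Fix objectives $j<i$. Choose $g>0$ so that all densities are bounded away from zero on $[-3g,3g]$. Define a probability law $\nu$ on mean matrices by the following independent choices.

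- On each objective before $i$, arms 1 and 2 share a value. It is $0$ in a spike-and-slab row and uniform on $[0,g]$ in a random-partition row.
- $\mu_i(1)$ is uniform on $[2g,3g]$, and $\mu_i(2)$ is uniform on $[0,g]$.
- Every other entry is uniform on $[-2g,-g]$.

Under $\nu$, arm 1 is optimal. The first nonzero gap of arm 2 is at objective $i$ and is at least $g$. Every arm $a\ge3$ has $\Delta_1(a)\ge g$.

For $0<s\le g$, let $\mu^s$ be $\mu$ with $\mu_j(2)$ raised by $s$. Under $\mu^s$, arm 2 is optimal, and the first nonzero gap of arm 1 is $s$, at objective $j$.

Consider the law $\nu$, and the law of $\mu^s$ when $\mu\sim\nu$ and $s$ is uniform on $(0,g]$. Each uses a single pattern of ties and spikes that has positive prior probability. In each, the free values have a bounded joint density and lie in $[-3g,3g]$. Both laws therefore have bounded densities with respect to $\Pi$. Hence there is $c_0>0$ such that, for every measurable $\phi\ge0$,
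$$\int\phi\,d\Pi\ge c_0\int\phi(\mu)\,d\nu+c_0\int_0^g\!\!\int\phi(\mu^s)\,d\nu\,ds.\tag{7}$$

For a given policy, put
$$n=\int\mathbb E_\mu[T-N(1)]\,d\nu,\qquad n_2=\int\mathbb E_\mu N(2)\,d\nu\le n.$$

**Lemma 4.** *If $n\le T/20$, $0<s\le g$ and $n_2s^2\le1$, then $\int\mathbb E_{\mu^s}N(1)\,d\nu\ge T/10$.*

**Proof.** Integrate (4) over $\nu$ and apply Jensen's inequality. The average probability that $N(1)\ge T/2$ is at least $\frac12e^{-1/2}-\frac1{10}\ge\frac15$. □

### E.3 Lower bounds in (a) and (b)

Take $j=1$ and $i=2$. The difficulty is that a policy can earn negative regret on the second objective by disregarding small gaps on the first. The next lemma limits this gain.

**Lemma 5.** *There are $c_1,\kappa>0$ such that, for large $T$, every policy and every $\varepsilon\in[400/T,\kappa T^{-1/3}]$ satisfy*
$$R_1+\varepsilon R_2\ge c_1\sqrt{\varepsilon T}.$$

**Proof.** Let $z(a)=\Delta_1(a)+\varepsilon\Delta_2(a)$, with positive and negative parts $z^+$ and $z^-$.

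If $\Delta_1(a)=0$, then $\Delta_2(a)\ge0$. So $z(a)<0$ requires $0<\Delta_1(a)<\varepsilon\rho_2$, and in that case $z^-(a)\le\varepsilon\rho_2$. The first row is independent of $\rho_2$, so applying (6) to that row gives
$$\mathbb E\sum_tz^-(a_t)\le hT\varepsilon^2\,\mathbb E\rho_2^2.\tag{8}$$

Let $\delta=(\varepsilon/T)^{1/4}$. The lower bound on $\varepsilon$ gives $\delta^{-2}\le T/20$. For small $\kappa$ and large $T$, we also have $12g\varepsilon\le\delta\le g$ and $\varepsilon\le1$.

Suppose first that $n>\delta^{-2}$. Under $\nu$, every arm other than 1 has $z(a)\ge\varepsilon g$. By (7),
$$\mathbb E\sum_tz^+(a_t)\ge c_0g\varepsilon\delta^{-2}=c_0g\sqrt{\varepsilon T}.$$

Suppose instead that $n\le\delta^{-2}$. For $s\in[\delta/2,\delta]$, under $\mu^s$ we have $z(1)\ge s-3g\varepsilon\ge\delta/4$. By Lemma 4 and (7),
$$\mathbb E\sum_tz^+(a_t)\ge c_0\cdot\frac\delta2\cdot\frac\delta4\cdot\frac T{10}=\frac{c_0}{80}\sqrt{\varepsilon T}.$$

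Finally, $T\varepsilon^2\le\kappa^{3/2}\sqrt{\varepsilon T}$. For small $\kappa$, the right side of (8) is at most half of either lower bound. □

Fix $\eta=\min\{\sqrt\kappa,c_1/2\}$. Suppose $R_2\le W$ with $T^{2/3}\le W\le\eta T/20$. Then $\varepsilon=\eta^2T/W^2$ lies in the range of Lemma 5, and
$$R_1\ge c_1\sqrt{\varepsilon T}-\varepsilon W\ge\frac{c_1\eta}2\cdot\frac TW.$$
This proves the lower bound in (b).

With $W=T^{2/3}$, every policy has either $R_2>T^{2/3}$ or $R_1=\Omega(T^{1/3})$. This gives the regret lower bound in (a). For LexTS we have $R_2=O(T^{1/3})$, so its $R_1$ is $\Omega(T^{1/3})$.

For mistakes, if $n>T^{2/3}$, then (7) gives $M\ge c_0T^{2/3}$. Otherwise, for large $T$, Lemma 4 applies to all $s\le T^{-1/3}$, and (7) gives $M\ge c_0T^{2/3}/10$.

### E.4 Lower bound in (c)

Suppose $P_k\le T^{r_k+o(1)}$ for all $k$, and use the construction of E.2 for any $j<i$. By (7),
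$$n_2\le\frac{P_i}{c_0g},\qquad n\le\frac{P_1+P_i}{c_0g}=o(T).$$
Let $\delta=\min\{g,n_2^{-1/2}\}$. For large $T$, Lemma 4 and (7) give
$$P_j\ge c_0\int_0^\delta\frac{sT}{10}\,ds=\frac{c_0T\delta^2}{20}=\Omega\!\left(\frac T{\max(1,P_i)}\right).$$
Hence $r_i+r_j\ge1$. At $(\frac13,\frac23,\dots,\frac23)$, every constraint $r_1+r_i\ge1$ is tight, so no coordinate can be lowered without raising another. This completes the proof of Theorem 5. □
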